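# SHARP RATES FOR THE ACCELERATION PROCEDURE IN WEAKLY COUPLED CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

The projective method of Grigoriadis alternates between block subproblems and a reduced problem in the coupling variables. Its acceleration procedure appends every block step to the reduced problem as a new column. We determine the worst-case rate of this procedure on a fixed manifold of active constraints, for smooth strongly convex objectives with large condition number $\kappa$ and arbitrarily many block variables.

With one coupling variable, reducing the error by a factor $e$ takes $(\pi^2+o(1))\,\kappa/\log^2\kappa$ subcycles in the long run. With two or more coupling variables it takes a number of order $\kappa$, as it does without the procedure. In the examples which give the lower bounds, all appended variables stay at zero for as many subcycles as there are block variables.

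## 1. Introduction

Partitioning methods for block diagonal programs rest on the expectation that a problem with few coupling variables needs few passes through its blocks. This is the idea behind the partition programming of Rosen [1] and the projective method of Grigoriadis [2]. Once the active constraints have settled, the latter method becomes sectioning, that is, alternating minimization in the block variables $x$ and the coupling variables $y$.

Since sectioning is slow along ridges, section 5 of [2] introduces an *Acceleration Procedure (AP)*, with credit to a suggestion of Rosen. The steps made by the subproblem are retained, and the reduced problem is optimized over all their linear combinations. Theorem 5.2 of [2] shows that these steps are linearly independent. This gives finite termination, but with a bound that grows with the number of block variables. It is natural to ask for a bound in terms of the number $n_0$ of coupling variables and the condition number $\kappa$ alone.

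For strictly convex quadratic functions, which were used in the experiments of [2], $n_0+1$ subcycles suffice. We show that the situation is quite different for general smooth strongly convex functions. On a fixed manifold, with no restriction on the number of block variables, the worst-case number of subcycles per factor $e$ in the error is

$$(\pi^2+o(1))\frac{\kappa}{\log^2\kappa}\quad\text{if } n_0=1,\qquad\qquad \Theta(\kappa)\quad\text{if } n_0\ge2,$$

as $\kappa\to\infty$. Sectioning needs order $\kappa$ in both cases. Thus AP gains a factor of order $\log^2\kappa$ with one coupling variable, and a second coupling variable removes the gain.

Upper bounds of order $\kappa$ for sectioning are given by Beck–Tetruashvili [3] and Tupitsa et al. [4]. Order $\sqrt\kappa$ is attainable when gradient directions are also used, either in a momentum term [4] or in a subspace search (Nemirovsky–Yudin [5], Drori–Taylor [6]).

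Two negative results are closest to ours. Knyazev–Lashuk [7] show that conjugate gradients with full memory may be as slow as steepest descent if the preconditioner is chosen adversely at every step. A block step can be regarded as a variably preconditioned gradient, but here all steps must come from one convex function, through only one or two parameters. Kuruzov–Dorofeev–Gasnikov [8] prove lower bounds for gradient subspace methods whose memory is a finite window together with finitely many sums. AP keeps its entire history. Neither result addresses the dependence on $n_0$.

Geometrically, the subproblem solutions for $n_0=1$ lie on a curve of controlled length. The gradient at each solution of the reduced problem is orthogonal to all earlier chords between these solutions, and is correlated with the later ones. Such a triangular pattern of inner products forces the vectors to be long, by a logarithmic factor, and long gradients yield large decreases. This logarithm is the one familiar from triangular truncation of matrices (Kwapień–Pełczyński [9], Mathias [10]). With two coupling variables the iterates can instead run through a product of two Cantor sets. The subproblem solutions then form a tree, and the logarithm disappears.

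Section 2 states the problem and the main theorem. The upper bounds are proved in section 3. Section 4 gives conditions under which a prescribed sequence is a path of AP, and sections 5 and 6 construct such paths for one and two coupling variables. Section 7 discusses computational consequences. *Appendix 1* contains an interpolation lemma and *Appendix 2* a matrix factorization.

## 2. The problem in a fixed manifold

Let the active constraints $\underline B'x+\underline D'y=\underline h$, with $\underline B'$ of full row rank, define the manifold $Q$. We assume throughout that the remaining constraints do not interfere with the minimization in $Q$.

Put $R'=(\underline B')^\dagger\underline D'$. Every displacement in $Q$ has the form $(p-R'w,\,w)$ with $\underline B'p=0$. The subproblem of [2] varies $p$, and the reduced problem varies $w$. Since $p$ is orthogonal to $R'w$, the squared length of the displacement is $\|p\|^2+w'(I+RR')w$. Hence $p$ and $(I+RR')^{1/2}w$ provide orthonormal coordinates on $Q$. We rename them $x$ and $y$ and obtain:

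*P*: Minimize $f(x,y)$ over $x\in\mathbb R^n$, $y\in\mathbb R^{n_0}$.

We write $f\in\mathcal F(\kappa)$ if $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, with $\mu>0$ and $L/\mu\le\kappa$. The minimizer is $(x^*,y^*)$ and the minimum is $f^*$. Logarithms are natural, and $u_+=\max\{u,0\}$.

*Definition 2.1*: Given $y^0$, subcycle $t=0,1,\dots$ of AP solves two problems.

*PI*$^t$: Find the minimizer $x^t$ of $f(\cdot,y^t)$.

*APII*$^t$: Find the minimizer $(\hat x^t,y^{t+1})$ of $f$ on $V^t\times\mathbb R^{n_0}$, where

$$V^t=\Big\{x^t+\sum_{s=1}^t\alpha_sc^s\ \Big|\ \alpha\in\mathbb R^t\Big\},\qquad c^s=x^s-\hat x^{s-1}. \tag{2.1}$$

The *error* is $\tau_t=f(x^t,y^t)-f^*$. □

This is definition 5.1 of [2] in the present coordinates. By induction, $V^t$ is the affine hull of $x^0,\dots,x^t$.

If $x^{t+1}\in V^t$, then $(x^{t+1},y^{t+1})$ solves both *APII*$^t$ and *PI*$^{t+1}$, and hence *P*. So the dimension of $V^t$ grows until the optimum is found, and $\tau_{n+1}=0$. If $f$ is quadratic, the solution of *PI* is an affine function of $y$, and the same argument gives $\tau_{n_0+1}=0$.

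*Definition 2.2*: $K(\kappa,n_0)$ is the infimum of all $K>0$ for which an estimate $\tau_t\le Ce^{-t/K}\tau_0$ holds for all $t$, $n$, $y^0$ and $f\in\mathcal F(\kappa)$. The factor $C$ may depend on $K$, $\kappa$ and $n_0$. □

For comparison, sectioning corresponds to $V^t=\{x^t\}$. On the function $\frac12(x^2+y^2)-\rho xy$ with $\rho=(\kappa-1)/(\kappa+1)$, it gives $\tau_t=\rho^{4t}\tau_0$. This is about $\kappa/8$ subcycles per factor $e$.

*Theorem 2.1*: As $\kappa\to\infty$,

$$K(\kappa,1)=(\pi^2+o(1))\,\kappa/\log^2\kappa .$$

Moreover, there are absolute constants $c,\kappa_0>0$ such that

$$c\kappa\le K(\kappa,n_0)\le\kappa\qquad\text{for all } n_0\ge2,\ \kappa\ge\kappa_0 .$$

The upper bounds follow from *lemma 3.1* and *theorem 3.1*. The lower bounds follow from *theorems 5.1* and *6.1* on letting $n\to\infty$.

## 3. The upper bounds

In this section we normalize $f$ so that $\mu=1$, $L=\kappa$ and $f^*=0$. For any points $p,q$ we then have (Nesterov [11], section 2.1)

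$$f(p)-f(q)-\nabla f(q)\cdot(p-q)\ge\max\Big\{\frac{\|p-q\|^2}{2},\ \frac{\|\nabla f(p)-\nabla f(q)\|^2}{2\kappa}\Big\}. \tag{3.1}$$

The optimality conditions allow us to write $\nabla f(x^t,y^t)=(0,h^t)$ and $\nabla f(\hat x^t,y^{t+1})=(g^t,0)$. Put $\sigma_t=f(\hat x^t,y^{t+1})$ and $\delta_t=\tau_t-\tau_{t+1}$.

*Lemma 3.1*: For all $s\le t$ and all $(x,y)$,

$$g^t\cdot(x^t-x^s)=0,\qquad g^t\cdot(x^t-x)\ge\tau_{t+1}-f(x,y), \tag{3.2}$$

$$\|g^t\|^2\le\kappa\delta_t,\qquad 2\tau_t\le\|h^t\|^2\le2\kappa\delta_t. \tag{3.3}$$

In particular $\tau_{t+1}\le(1-1/\kappa)\tau_t$, so that $K(\kappa,n_0)\le\kappa$.

*Proof*: The vector $g^t$ is orthogonal to all differences of points of $V^t$. Together with convexity at $(\hat x^t,y^{t+1})$ and $\sigma_t\ge\tau_{t+1}$, this gives (3.2). By (3.1),

$$\tau_t-\sigma_t\ge\frac{\|g^t\|^2+\|h^t\|^2}{2\kappa},\qquad \sigma_t-\tau_{t+1}\ge\frac{\|g^t\|^2}{2\kappa}.$$

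Adding these gives both upper estimates in (3.3). The estimate $2\tau_t\le\|h^t\|^2$ follows from strong convexity. □

We shall use the following property of the Hilbert transform (Titchmarsh [12], chapter V). For square integrable $U:\mathbb R\to\mathbb R^n$, the principal value

$$\mathcal HU(u)=\int\frac{U(\sigma)}{u-\sigma}\,d\sigma$$

exists almost everywhere, and $\int\|\mathcal HU\|^2=\pi^2\int\|U\|^2$.

*Theorem 3.1*: Let $n_0=1$, $f\in\mathcal F(\kappa)$ and $0<\omega<1$. Then for every $T$,

$$\tau_T\le e^4\kappa\,e^{-T/K_\omega}\,\tau_0,\qquad K_\omega=\frac{\pi^2\kappa}{\log^2\omega}+\frac4\omega. \tag{3.4}$$

For large $\kappa$, the choice $\omega=\kappa^{-1}\log^3\kappa$ gives $K_\omega=(\pi^2+o(1))\kappa/\log^2\kappa$.

*Proof*: We may assume $\tau_T>0$. Then $\tau_0>\dots>\tau_T$, and none of the numbers $h^0,\dots,h^T$ is zero. Put $\Lambda=4+\log(\kappa\tau_0/\tau_T)$.

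Let $t_1<\dots<t_m$ be the indices $t\le T$ with $h^t>0$. We shall show that $m\le K_\omega\Lambda/2$. By symmetry the same bound holds for the negative sign. Hence $T\le K_\omega\Lambda$, which is (3.4).

Assume $m\ge1$, and put $a_i=\tau_{t_i}$, $b_i=h^{t_i}$, $\xi_i=x^{t_i}$. Append the minimizer as point $m+1$, with $a_{m+1}=b_{m+1}=0$ and $\xi_{m+1}=x^*$. Let $d_i=a_i-a_{i+1}$, and let $w_i$ be the decrease in $y$ from point $i$ to point $i+1$.

By (3.1), both $d_i-b_{i+1}w_i$ and $b_iw_i-d_i$ are at least $\frac12\|\xi_i-\xi_{i+1}\|^2$. Multiplying these inequalities by $b_i$ and $b_{i+1}$ respectively, and adding, we obtain

$$\frac{\|\xi_i-\xi_{i+1}\|^2}{d_i}\le2\,\frac{b_i-b_{i+1}}{b_i+b_{i+1}}. \tag{3.5}$$

In particular $b_i\ge b_{i+1}$. The right side is at most $\log(b_i/b_{i+1})$ for $i<m$, and equals 2 for $i=m$.

Let $X:[0,a_1]\to\mathbb R^n$ be the piecewise affine function with nodes $X(a_i)=\xi_i$. Let $U$ be its derivative, extended by zero. By (3.5) and (3.3),

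$$\int\|U\|^2\le2+\log(b_1/b_m)\le\Lambda/2. \tag{3.6}$$

Fix $i\le m$ and put $\Phi(\sigma)=g^{t_i}\cdot(\xi_i-X(\sigma))$. By (3.2), $\Phi$ vanishes on $[a_i,a_1]$. Since $\tau_{t_i+1}\ge a_{i+1}$, (3.2) also gives $\Phi(\sigma)\ge(a_{i+1}-\sigma)_+$ at the nodes, and hence between them. For almost every $u>a_i$, integration by parts yields

$$g^{t_i}\cdot\mathcal HU(u)=\frac{\Phi(0)}u+\int_0^{a_i}\frac{\Phi(\sigma)}{(u-\sigma)^2}\,d\sigma\ \ge\ \log\frac{u}{u-a_{i+1}}. \tag{3.7}$$

The last expression results from replacing $\Phi(\sigma)$ by $(a_{i+1}-\sigma)_+$.

Call $i$ *short* if $a_i\le e^{\omega/2}a_{i+1}$. For short $i$, consider the interval

$$e^{\omega/2}a_{i+1}<u<e^{\omega/2}a_i .$$

On it $a_i<u\le e^\omega a_{i+1}$, so the right side of (3.7) is at least $\log(1/\omega)$. Its length is at least $d_i$, and $\|g^{t_i}\|^2\le\kappa d_i$ by (3.3). It therefore contributes at least $\kappa^{-1}\log^2\omega$ to $\int\|\mathcal HU\|^2$.

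These intervals are disjoint. By (3.6), at most $\pi^2\kappa\Lambda/(2\log^2\omega)$ indices are short. The number of other indices is at most

$$1+(2/\omega)\log(\tau_0/\tau_T)\le2\Lambda/\omega .$$

The two counts add up to $K_\omega\Lambda/2$. □

## 4. Prescribing the solution path

For the lower bounds we first choose the iterates, values and gradients, and then fit a function to them. In this section and the next two, $x^t,g^t\in\ell^2$ and $y^t,h^t\in\mathbb R^{n_0}$ are prescribed sequences, and the numbers $\tau_t$ decrease strictly to zero. We write

$$z^t=(x^t,y^t),\qquad \delta_t=\tau_t-\tau_{t+1},\qquad D_{st}=\tau_s-\tau_t-h^t\cdot(y^s-y^t).$$

*Definition 4.1*: Let $A,B>0$ and $0<\eta\le1/4$. The sequences form an $(A,B,\eta)$-*path* if, for all $s,t$,

$$g^t\cdot(x^t-x^s)=0\ \ (s\le t),\qquad g^t\cdot(x^t-x^s)\ge\tau_t-\tau_{s+1}\ \ (s>t), \tag{4.1}$$

$$g^s\cdot g^t\ge0,\qquad\|g^t\|^2\le B\delta_t, \tag{4.2}$$

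$$\|z^s-z^t\|^2\le A\min\{2D_{st},\ \eta^2|\tau_s-\tau_t|\}, \tag{4.3}$$

$$\max\{\|h^t\|^2,\|h^{t+1}\|^2\}\le\eta B\delta_t,\qquad\|h^s-h^t\|^2\le\eta BD_{st}.\quad\square \tag{4.4}$$

*Lemma 4.1*: Let an $(A,B,\eta)$-path be given, and let

$$\kappa\ge1+\frac{(1+\eta)^3}{(1-\eta)(1-3\eta)}\,AB. \tag{4.5}$$

For every $n\ge1$ there are $f\in\mathcal F(\kappa)$ on $\mathbb R^n\times\mathbb R^{n_0}$ and a starting point such that, for $0\le t<n$, AP has error exactly $\tau_t$ and $\hat x^t=x^t$.

*Proof*: Put

$$\lambda=1+\eta,\qquad\mu=\frac{1-\eta}{\lambda A},\qquad L=\frac{\lambda^2B}{1-3\eta}.$$

Assign to $z^t$ the value $\tau_t$ and the gradient $(0,h^t)$. Assign to $\hat z^t=(x^t,y^{t+1})$ the value $(\tau_t+\tau_{t+1})/2$ and the gradient $(\lambda g^t,0)$. Denoting the data at a point $p$ by $f_p,G_p$, we claim that for every two of these points

$$E:=f_p-f_q-G_q\cdot(p-q)\ \ge\ \frac\mu2\|p-q\|^2+\frac1{2L}\|G_p-G_q\|^2. \tag{4.6}$$

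a) Let $p=z^s$ and $q=z^t$. Then $E=D_{st}$, and the right side of (4.6) is at most $(1-\eta)D_{st}+\frac12\eta D_{st}$.

b) Let $p=\hat z^s$ and $q=z^t$, and put $D=D_{s+1,t}$. Then $E=D+\delta_s/2$. Comparing both points with $z^{s+1}$, we find

$$\|p-q\|^2\le\big(\sqrt{2AD}+\eta\sqrt{A\delta_s}\big)^2\le\lambda A(2D+\eta\delta_s),$$

$$\|G_p-G_q\|^2=\lambda^2\|g^s\|^2+\|h^t\|^2\le\lambda^2B\delta_s+2\eta B(\delta_s+D).$$

The right side of (4.6) is therefore at most

$$(1-\eta)D+\tfrac12\eta\delta_s+\tfrac12(1-3\eta)\delta_s+\eta(\delta_s+D)=E.$$

c) Let $q=\hat z^t$, and write the other point as $p=(x^s,y^{s'})$ with $s'\in\{s,s+1\}$. Either $s'\le t$ or $s>t$. Put $S=\tau_s-\tau_{t+1}$ in the first case and $S=\tau_t-\tau_{s'}$ in the second. Put $d=\delta_t+\tau_s-\tau_{s'}$, so that $d\le S$.

By (4.1), $E=S-d/2$ in the first case, and $E\ge-(S-d/2)+\lambda S$ in the second. In both cases

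$$E\ge\eta S+(\tfrac12-\eta)d.$$

Applying (4.3) to the two components separately gives $\|p-q\|^2\le2A\eta^2S$. We also have

$$\|G_p-G_q\|^2\le\lambda^2Bd+\eta BS .$$

For $s'=s+1$ this follows from (4.2). For $s'=s$ it follows from (4.2) and (4.4), because $\delta_s\le S$ in the first case and $\delta_{s-1}\le S$ in the second. The right side of (4.6) is thus at most $(\eta^2+\eta/2)S+\frac12(1-3\eta)d\le E$. This proves the claim.

By (4.3) and (4.4), $z^t$ tends to a limit $z^\infty=(x^\infty,y^\infty)$ and $h^t\to0$. Assign value and gradient zero to $z^\infty$. Passing to the limit extends (4.6) to this point.

Let $W$ be the affine hull of $x^0,\dots,x^{n-1},x^\infty$. By (4.1), each of these points lies outside the affine hull of its predecessors. We may therefore identify $W$ isometrically with $\mathbb R^n$.

Keep $z^\infty$ and the points $z^t,\hat z^t$ with $t<n$, and project each $g^t$ orthogonally onto the directions of $W$. This leaves $E$ unchanged and does not increase the right side of (4.6). The points are distinct, since their values are distinct and (4.6) holds in both orders. *Lemma A.1* now gives an interpolating function $f$ with condition number at most $1+L/\mu\le\kappa$. Its minimum is $0$, attained at $z^\infty$.

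Since $\nabla_xf(z^t)=0$, the point $x^t$ solves *PI*$^t$. By (4.1), $\nabla f(\hat z^t)$ is orthogonal to the directions of $V^t\times\mathbb R^{n_0}$, so $\hat z^t$ solves *APII*$^t$. Both solutions are unique, and the lemma follows by induction on $t$. □

## 5. One coupling variable

The proof of *theorem 3.1* allows equally many subcycles on the two sides of $y^*$. To attain its constant, the path will use the two sides alternately, in long stages. A change of side needs a large step, so the steps are lengthened gradually near the end of each stage.

*Theorem 5.1*: Let $\varepsilon>0$, and let $\kappa$ be sufficiently large in terms of $\varepsilon$. For every $n$ there are $f\in\mathcal F(\kappa)$ on $\mathbb R^n\times\mathbb R$ and $y^0\ne y^*$ such that, for $0\le t<n$, we have $\hat x^t=x^t$ and

$$\tau_t\ge\tau_0\exp\Big(-(1+\varepsilon)\frac{\log^2\kappa}{\pi^2\kappa}\,t\Big).$$

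*Proof*: Fix $0<\eta\le1/10$, and let the integer $N$ be sufficiently large in terms of $\eta$.

*Step 1. The errors.* For integers $0\le i<N$ put

$$b(i)=1+\lfloor\eta\,(i-(1-\eta)N)_+\rfloor,$$

and extend $b$ with period $N$. Then $b\le1+\eta^2N$, and $b(j)\le b(i)+1+\eta(j-i)$ for $i\le j$.

We define integers $i_t$, starting with $i_0=0$. Write $i_t=N(k_t+\theta_t)$, where $k_t$ is an integer, called the *stage*, and $0\le\theta_t<1$. Set

$$i_{t+1}=\begin{cases}i_t+b(i_t)&\text{if }\theta_t+b(i_t)/N\le1-\eta^2,\\ N(k_t+1)&\text{otherwise.}\end{cases}$$

Thus $\theta_t\le1-\eta^2$ for all $t$. Let $m_t=i_{t+1}-i_t$. In the second case,

$$\eta^2N\le m_t<\eta^2N+b(i_t)\le2\eta^2N+1,$$

so that $b(i_t)=1+\lfloor\eta(\eta N-m_t)\rfloor$ lies between $\eta^2N/2$ and $\eta^2N$. In both cases, therefore,

$$b(i_t)\le m_t\le3b(i_t),\qquad m_t\le3\eta^2N. \tag{5.1}$$

Define $\tau_t=e^{-i_t/N}$. For $s>t$ we have

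$$\tau_s(i_s-i_t)/N\le\tau_t-\tau_s\le\tau_t(i_s-i_t)/N. \tag{5.2}$$

By (5.1), $m_s\le6m_t+3\eta(i_s-i_t)$. Multiplying by $\tau_s/N$ and using (5.2), we obtain

$$\delta_s\le6\delta_t+3\eta(\tau_t-\tau_s)\qquad(s>t). \tag{5.3}$$

Every nonnegative integer whose residue modulo $N$ is at most $(1-\eta)N$ occurs among the $i_t$. Hence $t\ge(1-\eta)i_t$, that is,

$$\tau_t\ge\exp\Big(-\frac{t}{(1-\eta)N}\Big). \tag{5.4}$$

*Step 2. The block variables.* Take $X_i,v_i,e_i$ and $\Gamma=1+\pi^{-1}\log(2N)$ from *lemma A.2*, and put

$$x^t=X_{i_t},\qquad g^t=-\sqrt{\tau_t}\,\big((1+3\eta)v_{i_t}+12\sqrt{m_t}\,e_{i_t}\big).$$

By that lemma, $g^t\cdot(x^t-x^s)$ vanishes for $s\le t$, and is at least $(1+3\eta)(\tau_t-\tau_s)+6\delta_t$ for $s>t$. With (5.3), this proves (4.1).

All coordinates of the $g^t$ are nonpositive. By (5.1) and (5.2), $\tau_tm_t\le e^{3\eta^2}N\delta_t$. Hence (4.2) holds with

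$$B=e^{3\eta^2}N\big((1+3\eta)\sqrt\Gamma+12\big)^2 .$$

*Step 3. The coupling variable.* Let $\beta=(2e-1)/(e-1)$. For each $k\ge0$, define an arc of the graph of a function $\phi$ by

$$y=(-1)^ke^{-k/2}(\beta-\theta),\qquad\phi(y)=e^{-k-\theta},\qquad0\le\theta\le1.$$

On this arc $\phi'=(-1)^ke^{-k/2-\theta}$ and $\phi''=e^{-\theta}$.

Join the end of arc $k$ to the beginning of arc $k+2$ by a segment. Since $\beta-1-\beta/e=1-1/e$, this segment has slope $(-1)^ke^{-k/2-1}$ and is tangent to both arcs. With $\phi(0)=0$, we obtain a convex function on $[-\beta e^{-1/2},\beta]$ whose derivative is 1-Lipschitz.

Let $y^t$ be the point with parameters $(k_t,\theta_t)$, and let $h^t=\phi'(y^t)$. Then $\phi(y^t)=\tau_t$, and $D_{st}$ is the integral of $|\phi'-h^t|$ over the interval between $y^s$ and $y^t$. Consequently $|h^s-h^t|^2\le2D_{st}$. Both $|h^t|^2$ and $|h^{t+1}|^2$ are at most $\tau_t\le2N\delta_t$. Since $B/N\to\infty$, (4.4) holds for large $N$.

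We verify (4.3) with $A=e^{\eta^2}(\Gamma+3)$. Let $t<s$, and put $\Delta=(i_s-i_t)/N$ and $D=\min\{D_{st},D_{ts}\}$.

If $\Delta<\eta^2$, both points belong to the same stage. Then $D\ge\tau_s\Delta^2/2$ and $\tau_t-\tau_s\ge\tau_s\Delta$. By (A.3),

$$\|z^s-z^t\|^2\le(\Gamma+3)\tau_t\Delta^2\le A\tau_s\Delta^2,$$

and (4.3) follows.

If $\Delta\ge\eta^2$, the interval between $y^t$ and $y^s$ contains the part of arc $k_t$ with $\theta_t\le\theta\le\theta_t+\eta^2$. This part covers a $y$-interval of length at least $\eta^2\sqrt{\tau_t}$, on which $\phi''\ge1/e$. Therefore $D\ge\eta^4\tau_t/6$. Also $\tau_t-\tau_s\ge\eta^2\tau_t/2$. By (A.3),

$$\|z^s-z^t\|^2\le(2+4e\beta^2)\tau_t .$$

Since $A\to\infty$, (4.3) holds for large $N$.

*Step 4. The condition number.* We have constructed an $(A,B,\eta)$-path. As $N\to\infty$, the right side of (4.5) is

$$(c_\eta+o(1))\,\pi^{-2}N\log^2N,$$

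where $c_\eta$ depends only on $\eta$ and tends to 1 as $\eta\to0$. For large $\kappa$, (4.5) is thus satisfied by

$$N=\Big\lfloor\frac{(1-\eta)\pi^2\kappa}{c_\eta\log^2\kappa}\Big\rfloor .$$

Choosing $\eta$ small in terms of $\varepsilon$, we obtain the theorem from (5.4) and *lemma 4.1*. □

## 6. Two coupling variables

We now split the error into two parts, one for each coupling variable. Each part ranges over a thin Cantor-like set, which leaves room for large curvature in the gaps. Sums of Cantor sets are used in a similar way in Grinberg's example on Sard's theorem [13]. The block variables come from a weighted form of the binary tree representation of partial sums (Dwork et al. [14]).

*Theorem 6.1*: There is an absolute constant $C$ with the following property. For all $n_0\ge2$, $\kappa\ge C$ and $n\ge1$, there are $f\in\mathcal F(\kappa)$ on $\mathbb R^n\times\mathbb R^{n_0}$ and $y^0\ne y^*$ such that, for $0\le t<n$, we have $\hat x^t=x^t$ and

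$$\tau_t\ge\tfrac12e^{-Ct/\kappa}\,\tau_0 .$$

*Proof*: It suffices to construct a path with $n_0=2$, since $y^t$ and $h^t$ may be padded with zeros. Let $N=2^J$ with $J\ge1$.

A *label* is a pair $a=(k,w)$, consisting of a stage $k\ge0$ and a word $w\in\{0,1\}^J$. Two distinct labels have *type* $(k,j)$, where $k$ is the smaller of their stages. Here $j=0$ if the stages differ, and otherwise $j$ is the first position in which the words differ.

*Step 1. The errors.* For $\nu=1,2$, with sums over the positions $j\equiv\nu\pmod2$, put

$$p_\nu(a)=16^{-k}\Big(1+\sum w_j(2^{-j}+3^{-j})\Big),\qquad h_\nu(a)=4^{-k}\Big(1+\sum w_j(2/3)^j\Big).$$

Let $\tau(a)=p_1(a)+p_2(a)$. Then

$$16^kp_\nu(a)\in[1,\,2.1],\qquad4^kh_\nu(a)\in[1,\,2.2],\qquad16^k\tau(a)\in[2,\,3.5].$$

Within a stage, $\tau$ increases with the lexicographic order of the words. For labels $a,b$ of type $(k,j)$, summing geometric series gives

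$$16^{-k}\big(N^{-1}+\tfrac12\,3^{-j}\big)\le|\tau(a)-\tau(b)|\le4\cdot16^{-k}2^{-j}, \tag{6.1}$$

$$|p_\nu(a)-p_\nu(b)|\le4\cdot16^{-k}2^{-j},\qquad|h_\nu(a)-h_\nu(b)|\le3\cdot4^{-k}(2/3)^j. \tag{6.2}$$

*Step 2. The coupling variables.* Fix $\nu$, and consider two labels with different values of $p_\nu$. Let $k$ be the smaller stage. Let $j=0$ if the stages differ, and otherwise let $j$ be the first position of parity $\nu$ in which the words differ. Then $p_\nu$ and $h_\nu$ change in the same direction, by at least

$$\tfrac23\,16^{-k}2^{-j}\qquad\text{and}\qquad\tfrac15\,4^{-k}(2/3)^j \tag{6.3}$$

respectively. For $j\ge1$ this follows from $\sum_{i\ge1}4^{-i}=1/3$ and $\sum_{i\ge1}(4/9)^i=4/5$. For $j=0$ it follows from the ranges in step 1.

The nodes $(p_\nu(a),h_\nu(a))$ thus have an increasing piecewise affine interpolant $H_\nu$. Define

$$y_\nu(a)=\int_0^{p_\nu(a)}\frac{d\sigma}{H_\nu(\sigma)} .$$

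We have $H_\nu(\sigma)\ge4^{-k}$ for $\sigma\ge16^{-k}$, and hence $H_\nu(\sigma)\ge\sqrt\sigma/4$. It follows that $0\le y_\nu(a)\le12\cdot4^{-k}$ in stage $k$. Together with (6.2), these bounds give, for labels of type $(k,j)$,

$$|y_\nu(a)-y_\nu(b)|\le12\cdot4^{-k}2^{-j}. \tag{6.4}$$

Writing $y=(y_1,y_2)$ and $h=(h_1,h_2)$, we have

$$D(b,a):=\tau(b)-\tau(a)-h(a)\cdot(y(b)-y(a))=\sum_{\nu=1}^2\int_{I_\nu}\frac{|H_\nu(\sigma)-h_\nu(a)|}{H_\nu(\sigma)}\,d\sigma,$$

where $I_\nu$ is the interval between $p_\nu(a)$ and $p_\nu(b)$.

Choose $\nu\equiv j\pmod2$. Then $I_\nu$ contains two neighboring nodes to which (6.3) applies with the same $k$ and $j$. Between them $H_\nu$ is affine and at most $3\cdot4^{-k}$. The mean of $|H_\nu-h_\nu(a)|$ there is at least half the increase of $H_\nu$. Consequently

$$D(b,a)\ge\tfrac1{45}\,16^{-k}3^{-j}. \tag{6.5}$$

*Step 3. The block variables.* Take orthonormal vectors $e(k,u)$, one for each stage $k$ and each binary word $u$ of length at most $J$, including the empty word $\emptyset$. For $a=(k,w)$ put

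$$x(a)=\sum_{l=0}^k4^{-l}e(l,\emptyset)+4^{-k}\sum_{j=1}^J3^{-j/2}e(k,w_1\dots w_j),$$

$$g(a)=-32\cdot4^{-k}\Big(4e(k+1,\emptyset)+\sum_{j:\,w_j=1}2^{-j}3^{j/2}e(k,w_1\dots w_{j-1}0)\Big).$$

Inner products between the vectors $g(a)$ are nonnegative. Since $\sum_{j\ge1}(3/4)^j=3$,

$$\|g(a)\|^2\le2\cdot10^4\cdot16^{-k}. \tag{6.6}$$

For labels of type $(k,j)$ we have

$$\|x(a)-x(b)\|^2\le3\cdot16^{-k}3^{-j}. \tag{6.7}$$

If $\tau(b)\ge\tau(a)$, the vectors $g(a)$ and $x(b)$ have disjoint supports. If $\tau(b)<\tau(a)$, their supports share exactly one coordinate, and by (6.1)

$$g(a)\cdot(x(a)-x(b))=32\cdot16^{-k}2^{-j}\ge8(\tau(a)-\tau(b)). \tag{6.8}$$

*Step 4. Selection of the labels.* To obtain (4.1), we discard some labels so that no decrease in the error exceeds seven times the preceding one.

The $N$ values of $\tau$ in stage 0 lie in $[2,\,3.5]$ and are at least $1/N$ apart. Put $q_{-1}=0$ and $q_0=2$. For as long as possible, let $q_{l+1}$ be the least of these values which is at least

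$$q_l+(q_l-q_{l-1})/7 .$$

At most $N(q_l-q_{l-1})/7$ values are passed over immediately above $q_l$, and this also holds for the last $q_l$. In total, at most $3.5N/7=N/2$ values are passed over.

In every stage, keep the words corresponding to $q_0,q_1,\dots$. Number all retained labels $t=0,1,\dots$ in decreasing order of $\tau$. This defines $\tau_t,x^t,y^t,g^t,h^t$.

We have $\delta_{t+1}\le7\delta_t$. If $t$ and $t+1$ belong to the same stage, this holds by construction. Otherwise $\delta_{t+1}<\tau_{t+1}<\delta_t$. Hence $\tau_t-\tau_{s+1}\le8(\tau_t-\tau_s)$ for $s>t$, and step 3 gives (4.1).

*Step 5. The condition number.* Take $\eta=1/4$, $A=10^4$ and $B=2\cdot10^4N$.

By (6.4) and (6.7), $\|z^s-z^t\|^2\le300\cdot16^{-k}3^{-j}$ for a pair of type $(k,j)$. With (6.1) and (6.5), this proves (4.3).

If $t$ belongs to stage $k$, then $16^{-k}\le N\delta_t$ by (6.1). With (6.6) and the range of $h_\nu$, this proves (4.2) and the first part of (4.4). The second part follows from

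$$\|h^s-h^t\|^2\le18\cdot16^{-k}(4/9)^j\le810\,(4/3)^jD_{st}\le810\,ND_{st}.$$

Thus *lemma 4.1* applies whenever $\kappa\ge C_1N$, where $C_1$ is absolute. For $\kappa\ge2C_1$, choose $N=2^J$ with $\kappa/(2C_1)<N\le\kappa/C_1$. Every stage contains at least $N/2$ retained labels, so

$$\tau_t/\tau_0\ge(2/3.5)\,16^{-2t/N}\ge\tfrac12e^{-12C_1t/\kappa}.\quad\square$$

## 7. Computational aspects

*Remark 7.1*: For $k$ blocks, section 6 of [2] appends a separate variable for each block step. The set $V^t$ is then the product of the affine hulls in the individual blocks. Section 3 used only that $V^t$ is an affine set containing $x^0,\dots,x^t$, so the upper bounds remain valid.

The lower bounds carry over through the function $k^{-1}\sum_{j=1}^kf(\sqrt k\,x_j,y)$. It belongs to $\mathcal F(\kappa)$, and its block iterates are $x^t/\sqrt k$. Hence *theorem 2.1* holds for every number of blocks. A bounded feasible region, as assumed in [2], is obtained by adding sufficiently remote bounds on the variables.

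*Remark 7.2*: In both examples $\hat x^t=x^t$ for $t<n$, so that all $\alpha_s$ in (2.1) vanish. The lower bounds therefore hold under every rule for dropping columns.

By *lemma A.1*, the Hessian of $f$ near each of these iterates is a multiple of the identity. The derivative of the solution of *PI* with respect to $y$ is thus zero there. Appending such derivatives as further columns does not alter the path either.

*Remark 7.3*: The lower bounds concern AP and not all partitioning methods. Indeed, one further column per subcycle is enough to overcome them, by the known argument of [5].

Suppose that $V^{t+1}$ is also enlarged by the direction $g^t$, and use the normalization of section 3. The $g^t$ are then mutually orthogonal, and $\|g^t\|^2\le2\kappa(\sigma_t-\sigma_{t+1})$. Convexity gives $\sigma_t\le g^t\cdot(\hat x^s-x^*)$ for $t\ge s$. Summing over $s\le t<s+m$, we obtain

$$m\,\sigma_{s+m}\le\sqrt{2\kappa\sigma_s}\,\|\hat x^s-x^*\|\le2\sqrt\kappa\,\sigma_s .$$

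So $\sigma_t$ is halved every $\lceil4\sqrt\kappa\rceil$ subcycles, for every $n_0$.

*Remark 7.4*: The constants in section 6 have not been optimized, and the term $o(1)$ in our bounds for $n_0=1$ tends to zero slowly. The results identify the worst-case dependence on $\kappa$. They do not predict iteration counts for moderately conditioned problems.

## Appendix 1

### Interpolation by a smooth strongly convex function

The following is a sufficient form of the interpolation theorem of Taylor–Hendrickx–Glineur [15]. We include their conjugation argument because it also yields the local property used in *remark 7.2*.

*Lemma A.1*: Let $\mu,L>0$. Let finitely many distinct points $p$ of a Euclidean space carry values $f_p$ and vectors $G_p$ satisfying (4.6) for all ordered pairs. Then there is a $\mu$-strongly convex function $f$, with $(L+\mu)$-Lipschitz gradient, such that $f(p)=f_p$ and $\nabla f(p)=G_p$. Its Hessian equals $(L+\mu)I$ near each of the points.

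*Proof*: Put $\psi_p=f_p-\frac\mu2\|p\|^2$ and $\gamma_p=G_p-\mu p$. Adding (4.6) for the two orders of a pair gives $(G_p-G_q)\cdot(p-q)\ge\mu\|p-q\|^2$. Hence $\|\gamma_p-\gamma_q\|<\|G_p-G_q\|$ for $p\ne q$, and (4.6) implies

$$\psi_p-\psi_q-\gamma_q\cdot(p-q)>\frac{\|\gamma_p-\gamma_q\|^2}{2L}. \tag{A.1}$$

Define

$$\Psi_p(\gamma)=\gamma\cdot p-\psi_p+\frac{\|\gamma-\gamma_p\|^2}{2L},\qquad\Psi=\max_p\Psi_p .$$

Since $\Psi$ is $(1/L)$-strongly convex, its conjugate $\psi$ is convex with $L$-Lipschitz gradient. By (A.1), $\Psi=\Psi_q$ near $\gamma_q$. For $z$ near $q$, the maximum defining $\psi(z)$ is therefore attained at $\gamma_q+L(z-q)$, and

$$\psi(z)=\psi_q+\gamma_q\cdot(z-q)+\tfrac L2\|z-q\|^2 .$$

Take $f=\psi+\frac\mu2\|\cdot\|^2$. □

## Appendix 2

### A factorization of the triangular matrix

The vectors below are a discounted form of the square root factorization of the triangular matrix of ones (Bennett [16], Fichtenberger–Henzinger–Upadhyay [17]). Let $e_0,e_1,\dots$ be the unit vectors of $\ell^2$.

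*Lemma A.2*: Let $N\ge1$, $r=e^{-1/(2N)}$ and $\Gamma=1+\pi^{-1}\log(2N)$. There are vectors $X_i,v_i\in\ell^2$, $i\ge0$, with the following properties. Each $v_i$ has nonnegative coordinates and $\|v_i\|^2\le\Gamma$. Both $v_i$ and $e_i$ are orthogonal to $X_0,\dots,X_i$. For $i<j$ and $1\le m\le j-i$,

$$r^iv_i\cdot(X_j-X_i)=r^{2i}-r^{2j},\qquad r^ie_i\cdot(X_j-X_i)\ge\frac{r^{2i}-r^{2(i+m)}}{2\sqrt m}, \tag{A.2}$$

$$\|X_j-X_i\|^2\le\min\big\{\Gamma r^{2i}(j-i)^2/N^2,\ \ 2(r^{2i}-r^{2j})\big\}. \tag{A.3}$$

*Proof*: Let $a_k=\binom{2k}k4^{-k}$, so that $\sum a_kz^k=(1-z)^{-1/2}$. The $a_k$ decrease, and Wallis' inequalities give $1/(4k)\le a_k^2\le1/(\pi k)$ for $k\ge1$. Let $\epsilon=1-r^2$, which lies between $1/(2N)$ and $1/N$. Define

$$u_l=\sum_{k=0}^la_kr^ke_{l-k},\qquad v_i=\sum_{k\ge0}a_kr^ke_{i+k},\qquad X_j=\epsilon\sum_{l<j}r^lu_l .$$

The squared norms of $u_l$ and $v_i$ are at most $1+\pi^{-1}\log(1/\epsilon)\le\Gamma$.

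For $l<i$, the vector $u_l$ is orthogonal to $v_i$ and $e_i$. For $l\ge i$ we have $e_i\cdot u_l=a_{l-i}r^{l-i}$, and squaring the generating function gives $v_i\cdot u_l=r^{l-i}$. Summation over $i\le l<j$ proves the identity in (A.2). Keeping only the first $m$ terms, for which $a_{l-i}\ge a_m$, proves the inequality.

The first bound in (A.3) follows from the triangle inequality. For the second, write

$$X_j-X_i=\epsilon\sum_{k\ge0}a_kr^k\sum_{\max(i,k)\le l<j}r^le_{l-k}.$$

Each inner sum has squared norm at most $(r^{2i}-r^{2j})/\epsilon$. Since $\sum a_kr^k=(1-r)^{-1/2}$ and $\epsilon/(1-r)=1+r\le2$, the bound follows. □

## References

[1] J.B. Rosen, "Convex partition programming," in: R.L. Graves and P. Wolfe, eds., *Recent advances in mathematical programming* (McGraw-Hill, New York, 1963) 159–176.

[2] M.D. Grigoriadis, "A projective method for structured nonlinear programs," *Mathematical Programming* 1 (1971) 321–358.

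[3] A. Beck and L. Tetruashvili, "On the convergence of block coordinate descent type methods," *SIAM Journal on Optimization* 23 (2013) 2037–2060.

[4] N. Tupitsa, P. Dvurechensky, A. Gasnikov and S. Guminov, "Alternating minimization methods for strongly convex optimization," arXiv:1911.08987 (2019).

[5] A.S. Nemirovsky and D.B. Yudin, *Problem complexity and method efficiency in optimization* (Wiley, New York, 1983).

[6] Y. Drori and A.B. Taylor, "Efficient first-order methods for convex minimization: a constructive approach," *Mathematical Programming* 184 (2020) 183–220.

[7] A.V. Knyazev and I. Lashuk, "Steepest descent and conjugate gradient methods with variable preconditioning," *SIAM Journal on Matrix Analysis and Applications* 29 (2007) 1267–1280.

[8] I. Kuruzov, I. Dorofeev and A. Gasnikov, "Forgetting matters: when subspace optimization accelerates without the strong convexity parameter," arXiv:2611.00727 (2026).

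[9] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Mathematica* 34 (1970) 43–68.

[10] R. Mathias, "The Hadamard operator norm of a circulant and applications," *SIAM Journal on Matrix Analysis and Applications* 14 (1993) 1152–1167.

[11] Yu. Nesterov, *Introductory lectures on convex optimization* (Kluwer, Boston, 2004).

[12] E.C. Titchmarsh, *Introduction to the theory of Fourier integrals*, 2nd ed. (Clarendon Press, Oxford, 1948).

[13] E.L. Grinberg, "On the smoothness hypothesis in Sard's theorem," *American Mathematical Monthly* 92 (1985) 733–734.

[14] C. Dwork, M. Naor, T. Pitassi and G.N. Rothblum, "Differential privacy under continual observation," *Proceedings of the 42nd ACM Symposium on Theory of Computing* (2010) 715–724.

[15] A.B. Taylor, J.M. Hendrickx and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming* 161 (2017) 307–345.

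[16] G. Bennett, "Schur multipliers," *Duke Mathematical Journal* 44 (1977) 603–639.

[17] H. Fichtenberger, M. Henzinger and J. Upadhyay, "Constant matters: fine-grained error bound on differentially private continual observation using completely bounded norms," arXiv:2202.11205 (2022).
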